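# Limits of Kernel Knockoffs Selection under Weakly Dependent Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel knockoffs procedure of Dai, Lyu and Li scores each predictor of an additive model by how much more often a random feature group Lasso selects it than its knockoff. Its power analysis uses an incoherence condition. We show that weak correlation cannot replace this condition. We consider a fixed number of uniform predictors joined by a Gaussian copula, a Matérn kernel, and a number of random features that grows at the rate used in that analysis.

For integer smoothness $\beta\ge2$ and nonsingular Gaussian knockoffs whose squared correlations are below $1-1/\beta$, the power tends to zero for all sufficiently small penalties. This holds whenever each signal is correlated with some other variable, however weakly, and the smooth components avoid an exceptional set. Linear components are covered. In a block design with $s$ linear signals, even an oracle choice of a common penalty from a slowly growing grid gives limiting power at most $1/s$. For every $\beta\ge1$ and every exact, nondegenerate knockoff construction, a design of weakly correlated pairs admits signals with limiting power at most $1/2$ under the original tuning. Under that tuning, thresholding the fitted components restores full power without incoherence.

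## 1 Introduction

Consider the additive regression model
$$Y=\mu+\sum_{j=1}^p f_j(X_j)+\epsilon,\qquad \mathbb E f_j(X_j)=0,\qquad \epsilon\sim\mathcal N(0,\sigma^2),\tag{1}$$
where $\sigma>0$, the error is independent of the predictors, and the components lie in a reproducing kernel Hilbert space (RKHS). The task is to find the set $\mathcal S=\{j:f_j\ne0\}$ while controlling the false discovery rate (FDR). Knockoffs (Barber and Candès, 2015; Candès et al., 2018) provide this control in finite samples. Dai, Lyu and Li (2023) combined them with random Fourier features (Rahimi and Recht, 2007) and selection frequencies (Meinshausen and Bühlmann, 2010). They stated that the power of the resulting procedure tends to one under several conditions, among them incoherence of the feature matrix.

The linear model suggests that this condition should be easy to relax. Small correlations imply incoherence there (Zhao and Yu, 2006), and knockoffs based on Lasso coefficients have full asymptotic power without it (Fan et al., 2020). Later work on the power of knockoffs under dependence, including Liu and Rigollet (2019) and Spector and Janson (2022), is also mainly about linear models. For RKHS penalties, Bach (2008) gave a necessary condition and a sufficient condition for selection consistency, assuming a range condition on the components. Suzuki et al. (2011) studied the corresponding question for elastic net penalties. These results concern whether any false variable enters the fit. They do not determine the power of a knockoff filter, which tolerates false entries and is designed to screen them out.

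In this article, we show that kernel knockoffs can lose all of its power under arbitrarily weak dependence. The variable that wrongly enters the fit is the knockoff of the signal itself. It enters in every subsample, so the importance score of the signal cannot be positive. Throughout, $p$ is fixed, the predictors are uniform with a Gaussian copula, and the kernel is of Matérn type. We make three contributions.

First, for integer smoothness $\beta\ge2$ and weakly correlated Gaussian knockoffs, we prove that the power tends to zero at generic smooth signals, for all penalties below a fixed constant (Theorem 1). For linear signals and the tuning of Dai et al., the limiting power is one under independence (Proposition 1), so it jumps from one to zero when any correlation is introduced. The signals in Theorem 1 violate the range condition of Bach (2008). The proof starts from the boundary bias of spline-type smoothers (Rice and Rosenblatt, 1983) and determines how a Gaussian copula passes this bias to the other components.

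Second, we show that two natural remedies fail. In a block design with $s$ linear signals, no common penalty from a slowly growing grid, even one chosen by an oracle, gives limiting power above $1/s$ (Theorem 2). In a design of weakly correlated pairs, no exact and nondegenerate knockoff generator guarantees limiting power above $1/2$ under the tuning of Dai et al. (Theorem 3). The latter result covers all $\beta\ge1$, including the Laplacian kernel.

Third, we locate the defect in the use of exact zeros. Under the same tuning, counting a variable only when its fitted component exceeds a small threshold gives full power for every exact, nondegenerate construction (Theorem 4). Thresholding is a known remedy for the Lasso (van de Geer et al., 2011; Weinstein et al., 2020). We include this result to show that the preceding bounds are limits of the score, and that the selection problem itself is easy.

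Section 2 describes the setting, Section 3 recalls the procedure, and Section 4 states the results. The Appendix contains the proofs.

## 2 Problem Setup

### 2.1 Kernel and component functions

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2[0,1]$. For $a>0$ and $\beta\ge1$, the Matérn kernel is
$$K(x,x')=\int e^{\sqrt{-1}\,\omega(x-x')}\pi(\omega)\,d\omega,\qquad \pi(\omega)\propto(a^2+\omega^2)^{-\beta},$$
where $\pi$ is a probability density. The case $\beta=1$ is the Laplacian kernel. We also write $K$ for the integral operator on $L^2$, which is injective and has $i$th eigenvalue $O(i^{-2\beta})$. Its RKHS $\mathcal H=\mathrm{Range}(K^{1/2})$, with norm $\|\cdot\|_K$, is the Sobolev space of order $\beta$ on $[0,1]$ with an equivalent norm. The components $f_j\in\mathcal H$ are fixed, and $s=|\mathcal S|\ge1$.

We call $f$ odd if $f(1-x)=-f(x)$, and even if $f(1-x)=f(x)$. For integer $\beta$, with $D=d/dx$, define the boundary functional
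$$\Lambda(f)=\{(a-D)^\beta f\}(0)-\{(a+D)^\beta f\}(1).$$
It vanishes on constants. For the linear function, $\Lambda(x-1/2)=-a^\beta-2\beta a^{\beta-1}\neq0$.

### 2.2 Predictors and knockoffs

Let $\Phi$ be the standard normal distribution function. We assume that $X$ is obtained by applying $\Phi$ to each coordinate of a $\mathcal N(0,\Sigma)$ vector, where $\Sigma$ is a correlation matrix.

An exact knockoff copy $\widetilde X$ is independent of $Y$ given $X$, and the law of $Z=(X,\widetilde X)\in[0,1]^{2p}$ is unchanged when any $X_j$ is swapped with $\widetilde X_j$. We call the copy Gaussian if $Z$ has a Gaussian copula with correlation matrix
$$G=\begin{pmatrix}\Sigma&\Sigma-\Xi\\ \Sigma-\Xi&\Sigma\end{pmatrix},\qquad \Xi\text{ diagonal}.$$

**Assumption 1 (Nondegeneracy).** *The copy $\widetilde X$ is exact, and there is $\kappa>0$ such that $\mathrm{var}\{\sum_{l=1}^{2p}g_l(Z_l)\}\ge\kappa\sum_{l=1}^{2p}\mathrm{var}\{g_l(Z_l)\}$ for all $g_l\in L^2$.*

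This condition makes the additive components of the augmented model identifiable. Gaussian knockoffs satisfy it with $\kappa=\lambda_{\min}(G)$ whenever $G$ is positive definite; see Section A.1.

## 3 Kernel Knockoffs Procedure

The procedure takes $n$ i.i.d. copies of $(Z,Y)$ and repeats the following fit $L$ times. Draw a subsample $I$ of size $n_s=\lfloor n/2\rfloor$. Independently for each $l\le2p$, draw
$$\Psi_l(x)=\sqrt{2/r}\,\big(\cos(\omega_{li}x+\phi_{li})\big)_{i\le r},\qquad \omega_{li}\sim\pi,\quad \phi_{li}\sim\mathrm{Uniform}[0,2\pi].$$
With $\bar Y$ the subsample mean, solve
$$\min_{c_1,\dots,c_{2p}\in\mathbb R^r}\ \frac1{n_s}\sum_{i\in I}\Big\{Y_i-\bar Y-\sum_{l=1}^{2p}\Psi_l(Z_{il})^\top c_l\Big\}^2+\tau\sum_{l=1}^{2p}\|c_l\|.\tag{2}$$

Let $\widehat\Pi_l$ be the fraction of the $L$ fits with $c_l\ne0$, and let $\Delta_j=\widehat\Pi_j-\widehat\Pi_{j+p}$. The knockoff threshold $T$ is the least positive value $x$ among the $|\Delta_j|$ such that
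$$\#\{j:\Delta_j\le-x\}\le q\,\#\{j:\Delta_j\ge x\},$$
and $T=\infty$ if there is none. The threshold $T_+$ adds one to the left side. The output is $\widehat{\mathcal S}=\{j:\Delta_j\ge T\}$, or its analog with $T_+$, and the power is $\mathbb E|\widehat{\mathcal S}\cap\mathcal S|/s$.

Our upper bounds on the power use only the fact that selecting $j$ requires $\Delta_j>0$. They therefore hold for both thresholds and every $q$.

## 4 Theoretical Results

### 4.1 Power under Gaussian knockoffs

**Assumption 2.** *The smoothness $\beta\ge2$ is an integer. The knockoffs are Gaussian, $G$ is positive definite, and $\rho=\max_{k\ne l}|G_{kl}|$ satisfies $\rho^2<1-1/\beta$. For each $j\in\mathcal S$, row $j$ of $G$ has a nonzero off-diagonal entry. The number of features satisfies $r\ge c_rn^{4/5}$ for some $c_r>0$, and $r/n\to0$.*

The row condition holds for every Gaussian construction as soon as $X_j$ is correlated with another predictor. The lower bound on $r$ is implied by the requirement $r\ge c_rn^{2\beta/(2\beta+1)}$ of Dai et al. We call the signals *separated* if they lie in distinct connected components of the graph of nonzero entries of $G$. A single signal is always separated.

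**Theorem 1.** *Suppose Assumption 2 holds. For $j\in\mathcal S$, let $f_j=\theta_jf_j^0$, where $f_j^0\in C^{2\beta}[0,1]$ is centered and $\Lambda(f_j^0)\ne0$. For Lebesgue almost every $\theta\in\mathbb R^s$, there are $\tau_0,C>0$ such that*
$$\sup_{0\le\tau\le\tau_0}\mathbb P\{\text{some minimizer of (2) has }c_{j+p}=0\text{ for some }j\in\mathcal S\}\le Cn^{-1/40}.$$
*Hence, if the penalties are chosen by any rule from a deterministic finite set $\mathcal T\subset[0,\tau_0]$,*
$$\mathrm{Power}(\widehat{\mathcal S})\le CL|\mathcal T|\,n^{-1/40}.$$
*If the signals are separated, these conclusions hold for every $\theta$ with nonzero entries.*

For example, take $p\ge2$, $\Sigma_{jk}=\varrho^{|j-k|}$ with $0<|\varrho|<1/3$, and $\Xi=I$. Let $Y=X_1-1/2+\epsilon$. Then $\widetilde X_1$ is independent of $(X_1,Y)$. Yet for fixed $L$ and any deterministic $\tau\to0$, with probability tending to one it is selected in every fit, and $X_1$ is not discovered.

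The mechanism is as follows. The shrinkage bias of a signal is concentrated in boundary layers of width $h\asymp\tau^{1/(2\beta)}$. It is almost orthogonal to smooth functions, but its total mass $h^{\beta+1}$ is much larger than $\tau$. Conditional expectations under a Gaussian copula are singular at the endpoints, so they pick up this mass, and the other components must be nonzero to absorb it.

A penalty that stays away from zero can avoid the problem for one signal. It cannot do so for signals of very different sizes.

**Theorem 2.** *Suppose Assumption 2 holds and the signals $j_1,\dots,j_s$ are separated. There are $\theta>1$ and $C>0$ such that the following holds for $f_{j_i}(x)=\theta^i(x-1/2)$. If a penalty common to all subsamples is chosen from a deterministic finite set $\mathcal T\subset[0,\infty)$, by any rule that may use the data and the true model, then*
$$\mathrm{Power}(\widehat{\mathcal S})\le1/s+CL|\mathcal T|\,n^{-1/40}.$$

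### 4.2 Power under arbitrary knockoffs

We next allow any knockoff generator and any real $\beta\ge1$. We use the range of tuning parameters from the power analysis of Dai et al., with fixed $p$ and $L$.

**Assumption 3.** *The number $L$ is fixed, $r\ge c_rn^{2\beta/(2\beta+1)}$, and $\tau\to0$ is deterministic with $\tau\ge c_\tau n^{-\beta/(2\beta+1)}$, where $c_r,c_\tau>0$.*

**Theorem 3.** *Suppose $\mathcal S$ is a union of disjoint pairs $\{j,k\}$, each independent of all other predictors and satisfying $0<\Sigma_{jk}^2<1/3$. For every knockoff construction satisfying Assumption 1, there are fixed nonzero odd components $f_j\in\mathcal H$, $j\in\mathcal S$, such that under Assumption 3,*
$$\limsup_{n\to\infty}\mathrm{Power}(\widehat{\mathcal S})\le1/2.$$

The components may depend on the law of $(X,\widetilde X)$. This is the relevant order of quantifiers for a worst-case bound, because a knockoff generator does not see the response.

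These components do satisfy the range condition, and the first part of the proof adapts the asymptotic analysis of Bach (2008) to random features. The second part uses an uncertainty principle of the type of Hardy (1933): under a weak Gaussian copula, no nonconstant conditional expectation belongs to $\mathcal H$.

### 4.3 Recovering the power

We first confirm that dependence is the cause of the failure.

**Proposition 1.** *Suppose the coordinates of $Z$ are independent, all $f_j$ are odd, and Assumption 3 holds. With the threshold $T$, $\mathbb P(\widehat{\mathcal S}=\mathcal S)\to1$.*

Now modify the score. Let $g_l=\Psi_l^\top c_l$, where $c$ is the minimizer of (2) of least Euclidean norm. Count $l$ as selected in a fit only if $\|g_l-\int g_l\|>\tau^{1/4}$.

**Theorem 4.** *Under Assumptions 1 and 3, the modified procedure with threshold $T$ satisfies $\mathbb P(\widehat{\mathcal S}=\mathcal S)\to1$. With $T_+$, it has $\mathrm{FDR}\le q$ for every $n$, and $\mathbb P(\widehat{\mathcal S}=\mathcal S)\to1$ if $s\ge1/q$.*

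We close with two remarks on scope. First, our results do not formally contradict Theorem 3 of Dai et al. Their Assumption 3 bounds the least eigenvalue of an expected feature Gram matrix away from zero. Every diagonal entry of that matrix equals $1/r$, so the assumption as printed cannot hold when $r\to\infty$. Our Assumption 1 is a function space substitute for it, and our results show that their conclusion does not follow from this substitute together with weak correlation.

Second, the results are asymptotic, $\tau_0$ is not explicit, and we analyze program (2) as written. They do not cover the simulations of Dai et al., which use at most four features per variable. They also do not cover implementations that orthonormalize each group.

## References

Bach, F. R. (2008). Consistency of the group Lasso and multiple kernel learning. *J. Mach. Learn. Res.* 9, 1179–1225.

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43, 2055–2085.

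Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80, 551–577.

Dai, X., Lyu, X. and Li, L. (2023). Kernel knockoffs selection for nonparametric additive models. *J. Amer. Statist. Assoc.* 118. arXiv:2105.11659.

Fan, Y., Demirkaya, E., Li, G. and Lv, J. (2020). RANK: large-scale inference with graphical nonlinear knockoffs. *J. Amer. Statist. Assoc.* 115, 362–379.

Hardy, G. H. (1933). A theorem concerning Fourier transforms. *J. London Math. Soc.* 8, 227–231.

Levin, B. Ya. (1996). *Lectures on Entire Functions*. American Mathematical Society.

Liu, J. and Rigollet, P. (2019). Power analysis of knockoff filters for correlated designs. *NeurIPS* 32.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. B* 72, 417–473.

Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127, 111–119.

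Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12, 211–227.

Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NIPS* 20.

Rice, J. and Rosenblatt, M. (1983). Smoothing splines: regression, derivatives and deconvolution. *Ann. Statist.* 11, 141–156.

Rudi, A. and Rosasco, L. (2017). Generalization properties of learning with random features. *NIPS* 30.

Spector, A. and Janson, L. (2022). Powerful knockoffs via minimizing reconstructability. *Ann. Statist.* 50, 252–276.

Suzuki, T., Tomioka, R. and Sugiyama, M. (2011). Sharp convergence rate and support consistency of multiple kernel learning with sparse and dense regularization. arXiv:1103.5201.

van de Geer, S., Bühlmann, P. and Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models. *Electron. J. Stat.* 5, 688–749.

Weinstein, A., Su, W. J., Bogdan, M., Barber, R. F. and Candès, E. J. (2020). A power analysis for knockoffs with the Lasso coefficient-difference statistic. arXiv:2007.15346.

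Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7, 2541–2563.

## A Proofs

### A.1 Preliminaries

Put $t=\tau/2$ and $h=t^{1/(2\beta)}$. Constants may depend on the model, but not on $n$, $r$ or $t$. Set $f_l=0$ for every $l\notin\mathcal S$, including $l>p$, and write $f=\sum_lf_l(Z_l)$.

**Hermite functions.** Let $\psi_m=\mathrm{He}_m\circ\Phi^{-1}$, where $\mathrm{He}_m$ is the monic Hermite polynomial of degree $m$. These functions form an orthogonal basis of $L^2$. Define $M_\varrho$ by $M_\varrho1=0$ and $M_\varrho\psi_m=\varrho^m\psi_m$ for $m\ge1$. On centered functions, $M_\varrho$ is the conditional expectation operator of a Gaussian copula with correlation $\varrho$.

For Gaussian knockoffs, the covariance of additive functions therefore acts in degree $m$ as the entrywise power $G^{\circ m}$. The Schur product theorem gives $G^{\circ m}\succeq\lambda_{\min}(G)I$, which proves Assumption 1 in this case. Nelson's (1973) inequality gives
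$$\|M_\varrho u\|\le\|u\|_{L^{1+\rho^2}}\qquad\text{for }|\varrho|\le\rho.\tag{A.1}$$

**Constants in the fit.** The features are not centered, so the fit can move constants between components. Let $N(F)=\min_{x\in\mathbb R}\|F-x\|_K$. Among tuples $(f_l+a_l)$ with $\sum_la_l=0$, the sum of RKHS norms has a unique minimizer $(f_l^*)$, and
$$f_l^*=0\quad(l\notin\mathcal S),\qquad\|f_j^*\|_K=\gamma_0N(f_j)\quad(j\in\mathcal S),$$
for a common $\gamma_0\ge1$.

To see this, decompose $f_l+a_l$ in $\mathcal H$ into a part orthogonal to $1$ and a part $x_l\cdot1$. Its norm is the length of the planar vector $(N(f_l),x_l\|1\|_K)$. The sum of these vectors is fixed, so the claim is the equality case of the triangle inequality. If all $f_j$ are odd, then $f_j^*=f_j$.

**Operators.** Define
$$A_lc_l=\Psi_l^\top c_l\in L^2,\qquad K_l=A_lA_l^*,\qquad Ac=\sum_l(A_lc_l)(Z_l).$$
Then $\mathbb EK_l=K$ and $|A_lc_l|\le\sqrt2\|c_l\|$ pointwise. Let $\Psi$ stack the vectors $\Psi_l(Z_l)$, let $\mathbb P_I$ denote the subsample average, and put
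$$\Gamma=A^*A,\qquad\widehat\Gamma=\mathbb P_I\Psi\Psi^\top,\qquad\widehat\chi=\mathbb P_I(Y-\bar Y)\Psi.$$
Program (2) minimizes $c^\top\widehat\Gamma c-2\widehat\chi^\top c+2t\sum_l\|c_l\|$. As a reference point we use $c_l^0=A_l^*(K_l+t)^{-1}f_l^*$, and we set $\xi^0=\widehat\chi-\widehat\Gamma c^0-A^*(f-Ac^0)$.

Let $\mathcal E(\delta,\delta')$ be the event on which
$$\begin{aligned}
&\text{(E1)}\quad\|(K+t)^{-1/2}(K_l-K)(K+t)^{-1/2}\|\le\delta\quad\text{for all }l,\\
&\text{(E2)}\quad\|(\Gamma+t)^{-1/2}(\widehat\Gamma-\Gamma)(\Gamma+t)^{-1/2}\|\le\delta',\\
&\text{(E3)}\quad\|(\Gamma+t)^{-1/2}\xi^0\|\le\delta'\sqrt t.
\end{aligned}$$
Events of this form are standard for random features (Rudi and Rosasco, 2017). We record two consequences of (E1). For $u\in\mathcal H$ and $\gamma=A_l^*(K_l+t)^{-1}u$,
$$\|\gamma\|^2+t^{-1}\|u-A_l\gamma\|^2=\langle u,(K_l+t)^{-1}u\rangle\le\|u\|_K^2/(1-\delta).\tag{A.2}$$
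For $\lambda\ge ct$ and small $\delta$, factoring $(K+\lambda)^{-1/2}$ out of both sides of the difference of resolvents gives
$$\|\lambda(K_l+\lambda)^{-1}u-\lambda(K+\lambda)^{-1}u\|\le C\delta\sqrt\lambda\,\|u\|_K.\tag{A.3}$$

**Lemma 1.** *For $0<t\le\|K\|/2$ and $0<\delta,\delta'\le1/2$,*
$$\mathbb P\{\mathcal E(\delta,\delta')^c\}\le C\big\{t^{-1}e^{-crt\delta^2}+t^{-1}e^{-cnt\delta'^2}+(nht\delta'^2)^{-1}\big\}.$$

*Proof.* We use the following form of Bernstein's inequality (Minsker, 2017). Let $u_1,\dots,u_k$ be i.i.d. vectors in a separable Hilbert space, with $\|u_i\|^2\le B$ and $W=\mathbb E\,u_i\otimes u_i\preceq I$. Then, for $\delta\le1$,
$$\mathbb P\Big(\Big\|k^{-1}\sum_iu_i\otimes u_i-W\Big\|>\delta\Big)\le C(B/\|W\|)e^{-ck\delta^2/B}.$$
Apply it to the vectors $(K+t)^{-1/2}\sqrt2\cos(\omega_{li}\,\cdot+\phi_{li})$. Then, conditionally on features satisfying (E1), apply it to $(\Gamma+t)^{-1/2}\Psi$. In both cases $B=O(1/t)$ and $\|W\|\ge c$. This gives the first two terms.

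For (E3), write
$$\xi^0=(\mathbb P_I-\mathbb E)\{(\epsilon+f-Ac^0)\Psi\}+(\mu-\bar Y)\mathbb P_I\Psi,$$
where the expectation is conditional on the features. On (E1), $f-Ac^0$ is uniformly bounded by (A.2). Since $\Gamma\preceq2p\,\mathrm{diag}(A_l^*A_l)$, on (E1) we also have
$$\mathrm{tr}\,\Gamma(\Gamma+t)^{-1}\le4p\sum_l\mathrm{tr}\,K_l(K+t)^{-1}.$$
The right side has expectation $8p^2\,\mathrm{tr}\,K(K+t)^{-1}=O(1/h)$. So the first term of $\xi^0$, multiplied by $(\Gamma+t)^{-1/2}$, has second moment $O\{1/(nh)\}$ on (E1). On (E2), $\|(\Gamma+t)^{-1/2}\mathbb P_I\Psi\|\le\sqrt2$, and $\mathrm{var}(\bar Y)=O(1/n)$. Markov's inequality finishes the proof. ∎

For a minimizer $c$, put $g_l=A_lc_l$, $b=c-c^0$, and
$$V=f-Ac,\qquad m_0=\mathbb EV,\qquad v_l=f_l+\textstyle\int g_l-g_l,\qquad R_l=\mathbb E(V\mid Z_l=\cdot).$$
Here the expectations are over a new copy of $Z$. Each $v_l$ is centered, and $V=m_0+\sum_lv_l(Z_l)$. For $l\notin\mathcal S$, $v_l\ne0$ implies $c_l\ne0$.

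**Lemma 2.** *Suppose Assumption 1 holds and $t,\delta,\delta'\to0$. Uniformly on $\mathcal E(\delta,\delta')$ and over minimizers,*
$$\|V\|=O(\sqrt t),\qquad\|v_l\|=O(\sqrt t),\qquad\|g_l-f_l^*\|\to0,\qquad\|c_l\|\to\|f_l^*\|_K.$$
*Moreover, there are vectors $z_l$ with $\|z_l\|\le1$ and $c_l=\|c_l\|z_l$, and a vector $\xi$, such that*
$$A_l^*R_l+\xi_l=tz_l,\qquad|\gamma^\top\xi|\le C\delta'\sqrt t\,(\|A\gamma\|+\sqrt t\|\gamma\|)\quad\text{for all }\gamma.\tag{A.4}$$

*Proof.* For $u\in\mathcal H$, the spectral theorem and dominated convergence give $\|t(K+t)^{-1}u\|=o(\sqrt t)$. By (A.3), $\|f-Ac^0\|=o(\sqrt t)$. By (A.2), $\|c_l^0\|\le\|f_l^*\|_K+o(1)$.

Fix $B>2\sum_l\|f_l^*\|_K+1$. Let $c'=c^0+b'$ be any point of the segment from $c^0$ to $c$ with $\|b'\|\le B$. By convexity, the objective at $c'$ is at most its value at $c^0$. Expanding this inequality and using (E2) and (E3), we obtain
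$$\tfrac12\|Ab'\|^2+2t\sum_l\|c_l'\|\le2t\sum_l\|f_l^*\|_K+o(t).$$
This excludes $\|b'\|=B$. Hence $\|b\|<B$, and the inequality holds at $c$. It follows that $\|Ab\|$ and $\|V\|$ are $O(\sqrt t)$, and Assumption 1 gives $\|v_l\|=O(\sqrt t)$.

Along a subsequence, $g_l\to f_l+a_l$ with $\sum_la_l=0$. For $u\in L^2$ we have $\langle g_l,u\rangle^2\le\|c_l\|^2\langle u,K_lu\rangle$, and $K_l\to K$ in operator norm. Thus $\liminf\|c_l\|\ge\|f_l+a_l\|_K$. The displayed inequality and the uniqueness of $(f_l^*)$ now give both limits.

Finally, the optimality condition $\widehat\chi-\widehat\Gamma c=tz$ is (A.4) with $\xi=\xi^0-(\widehat\Gamma-\Gamma)b$. The bound on $\xi$ follows from (E2), (E3) and $\|Ab\|+\sqrt t\|b\|=O(\sqrt t)$. ∎

Under Assumption 3, we always take $\delta=t^{1/4}$ and $\delta'=t^{1/2+1/(8\beta)}$. Both $rt^{3/2}$ and $nht\delta'^2=nt^{2+3/(4\beta)}$ then grow at least as a positive power of $n$. So $\mathbb P(\mathcal E)\to1$, and on $\mathcal E$,
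$$|\gamma^\top\xi|\le o(t)(\|A\gamma\|+\sqrt t\|\gamma\|),\qquad\|\xi\|=o(t).\tag{A.5}$$

### A.2 Proof of Theorem 1

#### A.2.1 Main proof

The proof uses Lemmas 3–5, which are given in Section A.2.2.

**Step 1. Reduction to a deterministic statement.** If $t\le n^{-21/40}$, Lemma 3 gives the required bound. Suppose $t>n^{-21/40}$ and $t$ is small, and take $\delta=\delta'=h$. Since $\beta\ge2$,
$$rth^2\ge rt^{3/2}\ge c_rn^{1/80},\qquad nh^3t\ge nt^{7/4}\ge n^{13/160}.$$
By Lemma 1, $\mathcal E(h,h)$ fails with probability $O(n^{-1/40})$.

It remains to show that on this event $v_{j+p}\ne0$ for all $j\in\mathcal S$, once $t$ is below a fixed constant. All limits below are as $t\to0$, uniformly on the event. Put $\nu=h\sqrt t=h^{\beta+1}$, so that $t=o(\nu)$.

**Step 2. The residual is nearly orthogonal to smooth functions.** For $u\in\mathcal H$, take $\gamma$ from (A.2) and write
$$\langle R_l,u\rangle=\gamma^\top(tz_l-\xi_l)+\langle R_l,u-A_l\gamma\rangle.$$
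Since $\|A_l\gamma\|\le\|u\|$ and $\|R_l\|=O(\sqrt t)$, (A.2) and (A.4) give
$$|\langle R_l,u\rangle|\le C(t\|u\|_K+\nu\|u\|).\tag{A.6}$$
Taking $u=1$ shows that $m_0=O(\nu)$.

**Step 3. The residual is close to a boundary layer.** Let $\mathbf M$ be the operator matrix with entries $M_{G_{lk}}$ for $l\ne k$ and zero diagonal. Put $w=\mathbf Mv$, so that $R_l=m_0+v_l+w_l$. When $c_l\ne0$, define
$$\lambda_l=t/\|c_l\|,\qquad F_l=f_l+\textstyle\int g_l,\qquad P_l=K_l(K_l+\lambda_l)^{-1},\qquad e_l=\lambda_l(K+\lambda_l)^{-1}F_l.$$
When $c_l=0$, set $P_l=0$ and $e_l=0$.

By Lemma 2, $\lambda_l\ge ct$, and $c_j\ne0$ for $j\in\mathcal S$. Also $\|F_l\|_K\le C\|c_l\|$. For signals this holds because $\|c_l\|$ is bounded away from zero, and otherwise because $F_l$ is a constant of size at most $\sqrt2\|c_l\|$.

For $c_l\neq0$, equation (A.4) reads
$$(A_l^*A_l+\lambda_l)c_l=A_l^*(m_0+F_l+w_l)+\xi_l,$$
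and its bound on $\xi$ gives $\|A_l(A_l^*A_l+\lambda_l)^{-1}\xi_l\|=O(\nu)$. Using $v_l=F_l-g_l$ and (A.3), we get
$$v_l=e_l-P_lw_l+O(\nu)\quad\text{in }L^2.$$
This is also true when $c_l=0$. With $P=\mathrm{diag}(P_l)$ and $y=v-e$, it becomes
$$(I+P\mathbf M)y=-P\mathbf Me+O(\nu).$$
Since $I+\mathbf M\succeq\kappa I$ and $0\preceq P\preceq I$, we have $I+P^{1/2}\mathbf MP^{1/2}\succeq\kappa I$. Hence
$$(I+P\mathbf M)^{-1}=I-P^{1/2}(I+P^{1/2}\mathbf MP^{1/2})^{-1}P^{1/2}\mathbf M$$
is uniformly bounded.

Let $\vartheta=\rho^2/(1+\rho^2)$. Lemma 4(a) gives $\|e_l\|_{L^{1+\rho^2}}\le C\nu h^{-\vartheta}$. For $l\notin\mathcal S$, this uses $|F_l|\le\sqrt2\|c_l\|$ and the fact that the power of $\lambda_l$ in that lemma is at most one. By (A.1), $\|\mathbf Me\|\le C\nu h^{-\vartheta}$. The same bound then holds for $y$ and $w$, so
$$\|R_l-e_l\|=\|m_0+y_l+w_l\|\le C\nu h^{-\vartheta}.\tag{A.7}$$

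**Step 4. One Hermite coefficient.** Fix an odd $m\ge3$, and write $\psi=\psi_m$ and $Q(x)=x\psi'(x)$. We claim that
$$\langle R_l-e_l,\psi\rangle=O(\nu).\tag{A.8}$$
First, $|\langle e_l,u\rangle|\le\lambda_l\|F_l\|_K\|u\|_K\le Ct\|u\|_K$. So (A.6) holds with $R_l-e_l$ in place of $R_l$. Next, the condition $\rho^2<1-1/\beta$ is equivalent to $2\vartheta<(\beta-1)/(\beta-1/2)$. Choose $\alpha$ strictly between these two numbers.

Let $u$ be $\psi$ times a smooth cutoff that vanishes within $h^\alpha$ of the endpoints and equals one beyond distance $2h^\alpha$. The $i$th derivative of $\psi$ is a polynomial in $\Phi^{-1}(x)$ divided by $\Phi'(\Phi^{-1}(x))^i$. It is therefore $O\{x^{-i}\log^C(1/x)\}$ near zero, and similarly near one. Thus
$$\|u\|\le C,\qquad\|\psi-u\|\le Ch^{\alpha/2}\log^C(1/h),\qquad\|u\|_K\le Ch^{-\alpha(\beta-1/2)}\log^C(1/h).$$
Apply (A.6) to $u$ and (A.7) to $\psi-u$. Since $t=\nu h^{\beta-1}$, the choice of $\alpha$ gives (A.8).

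The function $\psi$ is odd and $K$ commutes with reflection, so the constant part of $F_l$ does not contribute to $\langle e_l,\psi\rangle$. This inner product therefore vanishes for $l\notin\mathcal S$. For $j\in\mathcal S$, Lemma 2 gives $\lambda_j\sim t/\{\gamma_0N(f_j)\}$. The function $Q$ is slowly varying at zero and tends to infinity there. So Lemma 4(b) gives
$$\langle e_j,\psi\rangle=\{C_*\Lambda(f_j)N(f_j)^{-(\beta+1)/(2\beta)}+o(1)\}\,\nu Q(h),$$
where $C_*\ne0$ does not depend on $j$.

Finally, $\langle R_l,\psi\rangle=\sum_kG_{lk}^m\langle v_k,\psi\rangle$. Inverting this system and using (A.8), we obtain, for every $k$,
$$\frac{\langle v_k,\psi\rangle}{\nu Q(h)}\longrightarrow C_*\sum_{i\in\mathcal S}\{(G^{\circ m})^{-1}\}_{ki}\,\Lambda(f_i)\,N(f_i)^{-(\beta+1)/(2\beta)}.\tag{A.9}$$

**Step 5. The limit is nonzero at the knockoffs.** By Lemma 5, we can choose $m$ so that $\{(G^{\circ m})^{-1}\}_{j+p,j}\ne0$ for all $j\in\mathcal S$. Take $k=j+p$ in (A.9). The term $i=j$ is a nonzero multiple of $\mathrm{sign}(\theta_j)|\theta_j|^{(\beta-1)/(2\beta)}$, and the other terms do not involve $\theta_j$. So the limit is nonzero for almost every $\theta$. If the signals are separated, the other terms vanish, and the limit is nonzero whenever $\theta_j\neq0$.

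This proves the first bound. By a union bound over subsamples and over $\mathcal T$, we have $\widehat\Pi_{j+p}=1$ for all $j\in\mathcal S$, except with probability $CL|\mathcal T|n^{-1/40}$. On that event $\Delta_j\le0$ for all $j\in\mathcal S$, and no signal is selected. ∎

#### A.2.2 Auxiliary lemmas for Theorem 1

The first lemma shows that the noise alone activates every variable when the penalty is very small.

**Lemma 3.** *Under Assumption 2, for every $k$ and $t\ge0$, the probability that some minimizer has $c_k=0$ is at most $C(\sqrt n\,t+r^{-1}+n^{-1})$.*

*Proof.* Let $u(x)=\Psi_k(0)^\top\Psi_k(x)$ and $\mathbf u=(u(Z_{ik}))_{i\in I}$. Let $\mathbf R$ be the residual vector of program (2) with group $k$ removed; this vector is unique. If some minimizer of the full program has $c_k=0$, its optimality condition implies $|\mathbf u^\top\mathbf R|\le\sqrt2\,n_st$.

Let $H$ project onto the span of the constant vector and the feature columns of the other groups. Its rank is at most $2pr+1=o(n)$. With $\mathbf Y$ the response vector, $\mathbf R$ equals $(I-H)\mathbf Y$ plus a function of $H\mathbf Y$. Given the design and the features, these two Gaussian vectors are independent. The conditional probability of the event in question is therefore at most $Cnt/\|(I-H)\mathbf u\|$.

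We now bound the denominator. Since $\mathbb E\|u-K(\cdot,0)\|^2=O(1/r)$, we have $\mathrm{var}\{u(Z_k)\}\ge c$ except on a set of features of probability $O(1/r)$. The Hermite expansion gives
$$\mathbb E\,\mathrm{var}\{u(Z_k)\mid Z_{-k}\}\ge(1-\varrho_k^2)\,\mathrm{var}\{u(Z_k)\},$$
where $\varrho_k<1$ is the multiple correlation of coordinate $k$ with the others under $G$.

Condition on the features and the other columns. The entries of $\mathbf u$ are then independent and bounded by $2$. By Chebyshev's inequality, their conditional variances sum to at least $cn$, except with probability $O(1/n)$. In that case $\|(I-H)\mathbf u\|^2$ has conditional mean at least $cn-4\,\mathrm{rank}(H)$. Its conditional variance is $O(\|\mathbb E\mathbf u\|^2+\|I-H\|_F^2)=O(n)$. Hence it exceeds $cn/2$ except with probability $O(1/n)$, and the lemma follows. ∎

The next lemma describes the boundary bias.

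**Lemma 4.** *Let $\beta\ge2$ be an integer, $F\in C^{2\beta}[0,1]$, and $e=\lambda(K+\lambda)^{-1}F$.*

*(a) For $1\le x\le2$ and all $\lambda>0$, $\|e\|_{L^x}\le C_F\lambda^{(\beta+1/x)/(2\beta)}$.*

*(b) For odd $m\ge3$, with $\psi=\psi_m$ and $Q(x)=x\psi'(x)$, there is $C'\ne0$, not depending on $F$, such that as $\lambda\to0$,*
$$\langle e,\psi\rangle=\{C'\Lambda(F)+o(1)\}\,\lambda^{(\beta+1)/(2\beta)}Q(\lambda^{1/(2\beta)}).$$

*Proof.* Part (a) is trivial for $\lambda$ bounded away from zero, since $\|e\|\le\|F\|$. So assume that $\lambda$ is small.

Let $\mathcal L=(a^2-D^2)^\beta$. On the real line, $\mathcal LK(\cdot,0)$ is $\kappa_0$ times the point mass at zero, for some $\kappa_0>0$. Define
$$B_i^-g=\{D^i(a-D)^\beta g\}(0),\qquad B_i^+g=\{(-D)^i(a+D)^\beta g\}(1),\qquad0\le i<\beta.$$
Suppose $g\in C^{2\beta}[0,1]$ and all $B_i^\pm g$ vanish. Extend $g$ to the left by solving $(a-D)^\beta g=0$, and to the right by solving $(a+D)^\beta g=0$, matching the derivatives of order below $\beta$. The boundary conditions make all derivatives of order below $2\beta$ match. The extension decays exponentially and is annihilated by $\mathcal L$ outside $[0,1]$. Hence $K\mathcal Lg=\kappa_0g$.

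Put $\varepsilon=(\lambda/\kappa_0)^{1/(2\beta)}$. For $k=1,\dots,\beta$, let
$$\zeta_k=\exp\{\sqrt{-1}\,\pi(2k-\beta-1)/(2\beta)\},\qquad\zeta_{k,\varepsilon}=(\zeta_k^2+a^2\varepsilon^2)^{1/2}.$$
These numbers have positive real parts. Every function of the form
$$E(x)=\varepsilon^\beta\sum_k\big\{\alpha_k^-e^{-\zeta_{k,\varepsilon}x/\varepsilon}+\alpha_k^+e^{-\zeta_{k,\varepsilon}(1-x)/\varepsilon}\big\}$$
satisfies $\varepsilon^{2\beta}\mathcal LE=-E$.

Choose the coefficients so that $B_i^\pm E=B_i^\pm F$. Multiply the $i$th equation by $(-\varepsilon)^i$. The matrix and right side of the resulting system are within $O(\varepsilon)$ of those of the nonsingular Vandermonde systems
$$\sum_k\alpha_k^\pm\zeta_k^{\beta+i}=\mathbf 1\{i=0\}\,B_0^\pm F.$$
Therefore $\alpha_k^\pm=\ell_k\zeta_k^{-\beta}B_0^\pm F+O(\varepsilon)$, where the $\ell_k$ solve $\sum_k\ell_k\zeta_k^i=\mathbf 1\{i=0\}$ for $0\le i<\beta$.

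Applying $K\mathcal Lg=\kappa_0g$ to $g=F-E$ gives $\lambda(F-E)=\varepsilon^{2\beta}K\mathcal LF+KE$. Equivalently,
$$e=E+\varepsilon^{2\beta}(K+\lambda)^{-1}K\mathcal LF.$$
The last term is $O(\varepsilon^{2\beta})$ in $L^2$, and $\|E\|_{L^x}=O(\varepsilon^{\beta+1/x})$. This proves (a).

For (b), let $J(x)=\sum_k\ell_k\zeta_k^x$, using principal powers. This function equals $\zeta_1^x$ times a polynomial of degree at most $\beta-1$ in $e^{\sqrt{-1}\pi x/\beta}$. It is nonzero at $x=0$ and vanishes at $x=1,\dots,\beta-1$. So the polynomial has $\beta-1$ distinct roots, all simple. Since $-\beta-1\equiv\beta-1$ modulo $2\beta$,
$$J(-\beta-1)=0,\qquad J'(-\beta-1)\ne0.$$

Because $\psi$ is odd,
$$\langle E,\psi\rangle=\varepsilon^{\beta+1}\sum_k(\alpha_k^--\alpha_k^+)\int_0^{1/\varepsilon}e^{-\zeta_{k,\varepsilon}x}\psi(\varepsilon x)\,dx.$$
If $\psi(\varepsilon x)$ is replaced by $\psi(\varepsilon)$, the sum becomes $\psi(\varepsilon)\{\Lambda(F)J(-\beta-1)+O(\varepsilon)\}=o(1)$. So we may subtract $\psi(\varepsilon)$ in the integrand.

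Mills' ratio gives $Q(x)\sim m\{2\log(1/x)\}^{(m-2)/2}$ as $x\to0$. It follows that
$$\{\psi(\varepsilon x)-\psi(\varepsilon)\}/Q(\varepsilon)\to\log x,$$
and that this ratio is bounded by $C(1+|\log x|)^{m/2}$ for $\varepsilon x\le1/2$. The range $\varepsilon x>1/2$ contributes an exponentially small amount. Also, $\int_0^\infty e^{-\zeta x}\log x\,dx=-(\gamma_E+\log\zeta)/\zeta$, where $\gamma_E$ is Euler's constant. Dominated convergence gives
$$\frac{\langle e,\psi\rangle}{\varepsilon^{\beta+1}Q(\varepsilon)}\to-\Lambda(F)\,J'(-\beta-1).$$
Since $Q$ is slowly varying, (b) follows. ∎

The last lemma uses the swap symmetry to rule out cancellation.

**Lemma 5.** *Let $G$ be a positive definite Gaussian knockoff matrix whose row $j\le p$ has a nonzero off-diagonal entry. Then $\{(G^{\circ m})^{-1}\}_{j+p,j}\ne0$ for all sufficiently large odd $m$.*

*Proof.* Consider walks from $j+p$ to $j$ whose consecutive vertices are distinct. The weight of a walk is the product of the entries of $G$ along it. When $m$ is odd and $2p\rho^m<1$, the Neumann series gives
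$$\{(G^{\circ m})^{-1}\}_{j+p,j}=\sum_{x>0}n_xx^m.$$
Here the integer $n_x$ is the sum of $(-1)^{\text{length}}\,\mathrm{sign}(\text{weight})$ over the walks of absolute weight $x$.

Since $\rho<1$, only finitely many walks have absolute weight above any given positive number. The walks of length greater than $k$ contribute $O(\rho^{m(k+1)})$ in total as $m\to\infty$. So if some $n_x$ is nonzero, the largest such $x$ dominates the sum for large $m$. It remains to find one.

Suppose $G_{j,j+p}\ne0$. Swapping $i$ with $i+p$ for all $i\ne j$ is an involution on walks that preserves length and weight. Its fixed walks stay in $\{j,j+p\}$, and exactly one of them has absolute weight $x=|G_{j,j+p}|$. So $n_x$ is odd.

Suppose instead that $G_{j,j+p}=0$, and let $x=\max_{l\ne j}G_{jl}^2>0$. Rows $j$ and $j+p$ agree outside these two indices. So every walk of length two has weight $G_{jl}^2\ge0$ for some $l$, and every longer walk has absolute weight at most $\rho x<x$. Hence $n_x>0$. ∎

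### A.3 Proof of Theorem 2

**Step 1. The population problem.** Consider minimizing
$$\mathbb E\Big\{f-\sum_lg_l(Z_l)\Big\}^2+2t\sum_l\|g_l\|_K\qquad\text{over }g_l\in\mathcal H.$$
Lemma 2 and Steps 2–5 of Section A.2.1 apply to this problem without change. Indeed, replace $\mathbb R^r$ by $\mathcal H$, $A_l$ by the inclusion into $L^2$, $\widehat\Gamma$ by $\Gamma$, and $\widehat\chi$ by $A^*f$. Then (E1)–(E3) hold trivially.

Apply this to the connected component of one signal $j$, with $f_j=x-1/2$. This component contains $j+p$. We obtain $t_*\in(0,1)$, valid for all $s$ components, such that $v_{j+p}\ne0$ whenever $t\le t_*$. If instead $t\ge1$, the solution is zero and $\langle R_j,KR_j\rangle\le\|f_j\|^2<t^2$.

Now take $\theta=1/t_*$ and consider the full model. The residual $V$ is unique by strict convexity, and the $v_l$ are then unique by Assumption 1. The problem is invariant under $g_l(x)\mapsto-g_l(1-x)$, so by averaging it has an odd minimizer. Odd functions are centered, so over odd tuples the objective splits into a sum over connected components. Each of these subproblems also has an odd minimizer, by the same averaging. Rescaling by $\theta^i$, we conclude that
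$$t\le\theta^{i-1}\ \Rightarrow\ v_{j_i+p}\ne0,\qquad t\ge\theta^i\ \Rightarrow\ \langle R_{j_i},KR_{j_i}\rangle<t^2.\tag{A.10}$$

**Step 2. The sample problem.** Let $\tau_0$ be the constant of Theorem 1 for this model. That theorem handles the penalties in $[0,\tau_0]$.

For larger penalties, consider the event on which $\mathbb P_I(Y-\bar Y)^2\le\mathrm{var}(Y)+1$ and each of $\|K_l-K\|$, $\|\widehat\Gamma-\Gamma\|$ and $\|\widehat\chi-A^*f\|$ is at most $n^{-1/4}$. Chebyshev's inequality, applied in Hilbert–Schmidt norm, shows that it fails with probability $O(n^{-3/10})$.

Take any sequence of samples in this event with $n\to\infty$, any $t_n\ge\tau_0/2$, and any minimizers. If $t_n\to\infty$, then $c=0$ eventually. Otherwise, pass to a subsequence with $t_n\to t$. The coefficients are bounded, and with $\eta_l=\|c_l\|/t_n$ the optimality conditions give
$$g_l=\eta_lK_lR_l+o(1),\qquad\langle R_l,K_lR_l\rangle\le t_n^2+o(1).$$
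The second relation is an equality when $c_l\ne0$. Since $K$ is compact, a further subsequence converges in $L^2$. Its limit satisfies the optimality conditions of the population problem.

It follows from (A.10) that, for all large $n$, on this event, and simultaneously for all $t\ge\tau_0/2$,
$$t\le\theta^{i-1}\ \Rightarrow\ c_{j_i+p}\ne0,\qquad t\ge\theta^i\ \Rightarrow\ c_{j_i}=0.$$
If these implications hold in all subsamples, then $\Delta_{j_i}>0$ requires $t\in(\theta^{i-1},\theta^i)$. These intervals are disjoint, so at most one signal is selected. A union bound completes the proof. ∎

### A.4 Proof of Theorem 3

#### A.4.1 Main proof

We take $f_j=K\varphi_j$ for $j\in\mathcal S$, where $\varphi_j\in L^2$ is odd and $\langle\varphi_j,K\varphi_j\rangle=1$. The functions $\varphi_j$ are chosen in Step 3. Each $f_j$ is odd with $\|f_j\|_K=1$, so $f_j^*=f_j$.

We work on the event $\mathcal E$ specified before (A.5), intersected with the event
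$$\|(K+t)^{-1/2}(K_j-K)\varphi_j\|\le\sqrt t\qquad\text{for all }j\in\mathcal S.$$
The left side has second moment at most $2\|\varphi_j\|^2\,\mathrm{tr}\,K(K+t)^{-1}/r=O\{1/(rh)\}=o(t)$. So the intersection has probability tending to one.

**Step 1. The residual is of order $t$.** Put $k_j=(K_j+t)^{-1}f_j$. Then $c_j^0=A_j^*k_j$ and $f_j-A_jc_j^0=tk_j$. Moreover,
$$k_j-\varphi_j=(K_j+t)^{-1}\{(K-K_j)\varphi_j-t\varphi_j\},$$
which gives $\|(K_j+t)^{1/2}(k_j-\varphi_j)\|=O(\sqrt t)$. Hence $\|k_j\|=O(1)$. Applying (A.2) with $u=1$ also gives $\int k_j=O(\sqrt t)$.

Let $z_j^0=c_j^0/\|c_j^0\|$. The denominator is bounded away from zero and infinity, since $A_jc_j^0\to f_j$. Write
$$x_1=\|Ab\|,\qquad x_2^2=\sum_{j\in\mathcal S}\|z_j-z_j^0\|^2,\qquad x_3=\sum_{l\notin\mathcal S}\|c_l\|.$$
Splitting $A_jb_j$ into its mean and its centered part, and using Assumption 1, we get
$$|b_j^\top z_j^0|=|\langle k_j,A_jb_j\rangle|/\|c_j^0\|\le C(x_1+\sqrt t\|b\|).$$
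The component of $b_j$ orthogonal to $z_j^0$ has norm at most $\|c_j\|\,\|z_j-z_j^0\|$. For small $t$, it follows that $\|b\|\le C(x_1+x_2+x_3)$.

Take the inner product of (A.4) with $b$. For $j\in\mathcal S$,
$$b_j^\top(z_j-z_j^0)=\tfrac12(\|c_j\|+\|c_j^0\|)\|z_j-z_j^0\|^2,$$
while $b_l^\top z_l=\|c_l\|$ for $l\notin\mathcal S$. Also $V=t\sum_jk_j(Z_j)-Ab$. With (A.5), these facts yield
$$x_1^2+ctx_2^2+tx_3\le Ctx_1+Ct^{3/2}(x_1+x_2+x_3).$$
Thus $x_1=O(t)$ and $x_3=O(t)$. In particular, $\|V\|=O(t)$.

**Step 2. The rescaled residual has a deterministic limit.** Take any sequence of samples in our event with $n\to\infty$, and any minimizers. Along a subsequence, $v_l/t$ and $R_l/t$ converge weakly in $L^2$, to $v_l^*$ and $R_l^*$ say, and $\|c_l\|/t\to\eta_l$ for $l\notin\mathcal S$.

By (A.4), (A.5) and the compactness of $K$,
$$A_lz_l\to KR_l^*,\qquad\|z_l\|^2\to\langle R_l^*,KR_l^*\rangle\le1.$$
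For $j\in\mathcal S$ we have $A_jz_j=g_j/\|c_j\|\to K\varphi_j$, so $R_j^*=\varphi_j$. All the $R_l$ have the same mean $m_0$, so every $R_l^*$ is centered. For $l\notin\mathcal S$, the function $v_l^*$ equals $-\eta_lKR_l^*$ plus a constant, and $\langle R_l^*,KR_l^*\rangle=1$ if $\eta_l>0$.

Let primes denote a second subsequential limit. The quantity $\langle R_l^*-R_l',v_l^*-v_l'\rangle$ is zero for $l\in\mathcal S$. For $l\notin\mathcal S$, it equals
$$-(\eta_l+\eta_l')\{1-\langle R_l^*,KR_l'\rangle\}\le0.$$
The sum of these quantities over $l$ is $\mathrm{var}\{\sum_l(v_l^*-v_l')(Z_l)\}$. By Assumption 1, $v^*=v'$.

So the limit is unique. If $v_{j+p}^*\ne0$, then with probability tending to one $\widetilde X_j$ is selected in all $L$ fits, and $j\notin\widehat{\mathcal S}$.

**Step 3. Choice of the signals.** Fix one of the pairs, say $\{1,2\}$, and put $M=M_{\Sigma_{12}}$. Let $Ug=\mathbb E\{g(\widetilde X_1)\mid X_1=\cdot\}$, which is self-adjoint by exchangeability. By exchangeability again, any two coordinates of $Z$ that belong to different predictors have the same joint law as those two predictors.

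Suppose that $v_{1+p}^*=v_{2+p}^*=0$. Since the pair is independent of the other predictors,
$$v_1^*+Mv_2^*=\varphi_1,\qquad Mv_1^*+v_2^*=\varphi_2,\qquad R_{1+p}^*=Uv_1^*+Mv_2^*.$$
Therefore
$$v_1^*=(I-M^2)^{-1}(\varphi_1-M\varphi_2),\qquad(I-U)v_1^*=\varphi_1-R_{1+p}^*.$$
Let $u(x)=x-1/2$ and $g=(I-M^2)^{-1}(I-U)u$. Both $\|K^{1/2}\varphi_1\|$ and $\|K^{1/2}R_{1+p}^*\|$ are at most one. Taking the inner product of the last equation with $u$ gives
$$|\langle\varphi_1,g\rangle-\langle\varphi_2,Mg\rangle|\le2\|u\|_K.\tag{A.11}$$

By Assumption 1,
$$\langle u,(I-U)u\rangle=\tfrac12\mathrm{var}\{u(X_1)-u(\widetilde X_1)\}>0.$$
So $(I-U)u$ has a nonzero odd part. The operator $M$ commutes with reflection and is injective on odd functions. Hence the odd part of $Mg$ is a nonzero element of the range of $M$. By Lemma 6 below, it does not belong to $\mathcal H=\mathrm{Range}(K^{1/2})$. Consequently,
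$$\sup\{\langle\varphi,Mg\rangle:\varphi\text{ odd},\ \langle\varphi,K\varphi\rangle=1\}=\infty.$$
Fix any admissible $\varphi_1$, and then choose $\varphi_2$ so that (A.11) fails. With this choice, at least one of $v_{1+p}^*$ and $v_{2+p}^*$ is nonzero.

The choice depends only on the law of the pair and its knockoffs, so it can be made for all pairs at once. By Step 2, each pair then loses at least one signal with probability tending to one. ∎

#### A.4.2 Auxiliary lemma for Theorem 3

**Lemma 6.** *If $\varrho^2<1/3$, $g\in L^2$ and $M_\varrho g\in\mathcal H$, then $M_\varrho g=0$.*

*Proof.* Let $F=(M_\varrho g)\circ\Phi$. Its Hermite series defines an entire function. By the Cauchy–Schwarz inequality and Mehler's formula, for $z\in\mathbb C$,
$$|F(z)|^2\le\|g\|^2\sum_{m\ge0}\frac{\varrho^{2m}|\mathrm{He}_m(z)|^2}{m!}=\frac{\|g\|^2}{\sqrt{1-\varrho^4}}\exp\Big\{\frac{\varrho^2|z|^2-\varrho^4\mathrm{Re}\,z^2}{1-\varrho^4}\Big\}.$$
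Hence $|F(z)|\le Ce^{\alpha|z|^2}$, where $\alpha=\varrho^2/\{2(1-\varrho^2)\}<1/4$.

Functions in $\mathcal H$ are Hölder continuous with exponent $1/2$. So, for real $x>0$,
$$|F(x)-F(+\infty)|\le C\{1-\Phi(x)\}^{1/2}\le Ce^{-x^2/4}.$$
A nonzero entire function $F_1$ with $|F_1(z)|\le Ce^{\alpha|z|^2}$ satisfies
$$\limsup_{x\to+\infty}x^{-2}\log|F_1(x)|\ge-\alpha.$$
This follows from the Phragmén–Lindelöf theory: the values of its order-two indicator at the angles $0$ and $\pi/2$ have a nonnegative sum (Levin, 1996, Lecture 8). Applying it to $F_1=F-F(+\infty)$ shows that $F$ is constant. Since $M_\varrho g$ is centered, it is zero. ∎

### A.5 Proof of Proposition 1

Work on the event $\mathcal E$ of (A.5). By Lemma 2, $c_j\ne0$ for all $j\in\mathcal S$. We first show that $m_0=o(t)$.

Fix $j\in\mathcal S$ and $\eta>0$. The range of $K$ is dense in $\mathcal H$, so there is an even $u\in L^2$ with $\|1-Ku\|_K\le\eta$. By (E1) and (A.4),
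$$\langle R_j,(K+t)R_j\rangle\le2(\|A_j^*R_j\|^2+t\|R_j\|^2)=O(t^2).$$
Now write
$$m_0=\langle R_j,1-Ku\rangle+\langle R_j,(K-K_j)u\rangle+\langle R_j,K_ju\rangle.$$
The first term is $O(\eta t)$, and the second is $o(t)$ by (E1). The third equals $t\langle g_j,u\rangle/\|c_j\|+o(t)$. This is $o(t)$, because $g_j\to f_j$ and $f_j$ is odd. As $\eta$ is arbitrary, $m_0=o(t)$.

For $l\notin\mathcal S$, independence gives $R_l=m_0+v_l$. By (A.4) and (A.5),
$$t\|c_l\|=\langle R_l,g_l\rangle+c_l^\top\xi_l=m_0\textstyle\int g_l-\|v_l\|^2+c_l^\top\xi_l\le o(t)\|c_l\|.$$
So $c_l=0$ for large $n$. With probability tending to one, $\Delta_j=\mathbf 1\{j\in\mathcal S\}$ for all $j$. Then $T=1$ and $\widehat{\mathcal S}=\mathcal S$. ∎

### A.6 Proof of Theorem 4

By Lemma 2, on $\mathcal E$ the centered fit $g_l-\int g_l=f_l-v_l$ is within $O(\sqrt\tau)$ of $f_l$. For large $n$, its norm therefore exceeds $\tau^{1/4}$ exactly when $l\in\mathcal S$. With probability tending to one, this holds in all $L$ fits, and $\Delta_j=\mathbf 1\{j\in\mathcal S\}$ for all $j$. Then $T=1$, and also $T_+=1$ if $s\ge1/q$.

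For the FDR, swap the columns $X_j$ and $\widetilde X_j$ together with their random features. This changes the sign of $\Delta_j$ and leaves the other scores unchanged. The features are i.i.d. across columns and independent of the data. So, when only null columns are swapped, the joint law of the data and the features is unchanged. The signs of the nonzero null scores are therefore independent fair coins, given all the magnitudes and the non-null scores. Under this condition, the threshold $T_+$ gives $\mathrm{FDR}\le q$ (Barber and Candès, 2015; Candès et al., 2018). ∎
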